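\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\smallskip\noindent{\it Proof:}\ }{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{A Telescoping Proof that Golomb Codes Are Optimal for Geometric Sources with $\beta$-Exponential Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p(i)=(1-\theta)\theta^i$, $0<\theta<1$, be a geometric distribution on the nonnegative integers. Baer showed that, for every $a>0$, a Golomb code minimizes the exponential mean $\log_a\sum_i p(i)a^{n(i)}$ of the codeword lengths $n(i)$ over all binary prefix codes. The case $a=1$, read as expected length, is due to Gallager and Van Voorhis. This paper gives a short, self-contained proof. One telescoping identity rewrites the cost of a code as a series over the levels of its tree, and the Golomb code minimizes every term. The proof uses no Huffman algorithm, no reduced sources, and no existence theorem for optimal codes. It treats all $a$ at once and identifies all optimal length sequences. Counting by levels also gives direct proofs of Baer's theorem on light-tailed distributions and of his result on maximum pointwise redundancy for geometric distributions.
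\end{abstract}

\section{Introduction, Motivation, and Main Results}
\label{intro}

Huffman's algorithm \cite{Huff} builds an optimal code by starting from the two least probable symbols. An infinite source has no such symbols, so optimality is usually proved by running the algorithm on well-chosen finite sources and passing to a limit. This paper shows that, for the geometric source, one can instead compare the proposed code directly with any competitor.

Let $P=\{p(i)\}$ be strictly positive probabilities on $\{0,1,2,\ldots\}$. A binary prefix code gives symbol $i$ a codeword $c(i)$ of length $n(i)$, and we write $N=\{n(i)\}$. For $a>0$, $a\ne1$, the {\it penalty} is the $\beta$-exponential mean (with $\beta=\log_2a$) going back to Campbell \cite{Camp},
$$L_a(P,N)\triangleq\log_a\sum_i p(i)a^{n(i)}.$$
For $a=1$ it is $L_1(P,N)\triangleq\sum_i p(i)n(i)$. A code is {\it optimal} if no binary prefix code has smaller penalty. Allowing all uniquely decipherable codes would change nothing, as each has the lengths of a prefix code by the Kraft--McMillan theorem \cite{McM}.

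Golomb \cite{Golo} introduced his codes for run lengths. Gallager and Van Voorhis \cite{GaVV} proved that one of them minimizes $L_1$ for each geometric distribution, and their method of finite reduced sources became the standard one; see, e.g., \cite{BCSV}. Baer extended the result to every $a>0$ in \cite[Theorem~1]{Baer07}, with the complete proof in \cite{Baer08}. That proof rests on the exponential Huffman algorithm \cite{HKT,Park,Humb2} and two lemmas about its two-queue implementation. It follows the algorithm through a family of reduced sources, invokes a theorem that an optimal infinite code exists \cite{Baer06}, and ends with a limit argument.

The work closest in method to ours is that of Golin \cite{Goli}, for the linear penalty. He avoids Huffman's algorithm by treating a tree as a sequence of integers and deriving properties of the optimal sequences, and he characterizes all optimal codes. Golin and Ma \cite{GoMa} view optimal infinite trees as least-cost infinite paths, and summing the cost level by level is familiar from dynamic programming for prefix codes \cite{GoRo}. We take this view of a tree from those papers. Telescoping against a potential is likewise a standard device for shortest paths. What we add is the explicit identity (\ref{identity}) with the factorization (\ref{factor}). Together they make it unnecessary to derive any structure of an optimal tree.

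The main result, in Section~\ref{geometric}, is the new proof that the Golomb code G$k$ with
$$k=\max\left(1,\left\lceil-\log_\theta a-\log_\theta(1+\theta)\right\rceil\right)$$
is optimal for the geometric distribution with parameter $\theta$, for all $a>0$ and $0<\theta<1$. The remaining sections are not needed for it. They apply the same level counts to two other results of \cite{Baer07}. Section~\ref{other} shows that distributions satisfying the light-tail condition (\ref{cond}) have an optimal code that ends in a unary code. Section~\ref{nonexp} shows that G$k$ with $k=\lceil-1/\log_2\theta\rceil$ minimizes maximum pointwise redundancy for the geometric distribution.

\section{Geometric Distribution with Exponential Penalty}
\label{geometric}

Let $P_\theta$ be given by $p(i)=(1-\theta)\theta^i$. For $k\ge1$, put $g=\lfloor\log_2k\rfloor+1$ and $z=2^g-k$. The Golomb code G$k$ encodes $i$ as $1^{\lfloor i/k\rfloor}0$ followed by a suffix for $i\bmod k$. The suffixes form a prefix code whose first $z$ words have length $g-1$ and whose other $k-z$ words have length $g$. Thus the lengths of G$k$ are nondecreasing, with $z$ codewords of the least length $g$ and $k$ of each greater length. G$1$ is the {\it unary code}.

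\begin{theorem}[Baer]
\label{optgeo}
Let $a>0$ and $0<\theta<1$. If an integer $k\ge1$ satisfies
\begin{equation}
\theta^k+\theta^{k+1}\le\frac1a<\theta^{k-1}+\theta^k,
\label{ineq}
\end{equation}
then G$k$ is optimal for $P_\theta$. If there is no such integer, then G$1$ is optimal.
\end{theorem}

\begin{pf}
In both cases the code is G$k$ for the least $k\ge1$ satisfying the left inequality of (\ref{ineq}). Fix this $k$, and note that $a\theta^k<1$.

\smallskip
{\it 1) Counting by levels.}
Take any prefix code. Call a string {\it open} if no prefix of it, itself included, is a codeword. For $l\ge0$ let
\begin{align*}
x_l&=\text{the number of open strings of length }l,\\
s_l&=\text{the number of codewords of length at most }l,\\
u_l&=s_l+x_l.
\end{align*}
The code is infinite, so $x_l\ge1$ and $x_0=u_0=1$. The $2x_l$ one-bit extensions of the open strings of length $l$ are exactly the codewords and open strings of length $l+1$. Hence $u_{l+1}=s_l+2x_l\le2u_l$, and
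\begin{equation}
u_{l+1}=u_l+x_l,\qquad 1\le x_l\le u_l\le2^l.
\label{count}
\end{equation}
For G$k$ we have $s_l=0$ for $l<g$, then $x_g=2^g-z=k$, and thereafter $x_{l+1}=2k-k$. That is, G$k$ has
\begin{equation}
x_l=u_l=2^l\ \text{ if }2^l\le k,\qquad x_l=k\ \text{ if }2^l>k.
\label{golomb}
\end{equation}

Minimizing $L_a$ is the same as minimizing
$$S\triangleq\sum_i p(i)\sum_{l=0}^{n(i)-1}a^l=\sum_{l\ge0}a^l\sum_{i:\,n(i)>l}p(i),$$
since $L_1=S$, while for $a\neq1$ the penalty $L_a=\log_a(1+(a-1)S)$ is strictly increasing in $S$. Any $s$ symbols have total probability at most $1-\theta^s$, so
\begin{equation}
S\ge F\triangleq\sum_{l\ge0}a^l\theta^{s_l},
\label{lower}
\end{equation}
with equality when the lengths are nondecreasing. For G$k$, therefore, $S=F$, and this is finite because $a\theta^k<1$. It remains to show that G$k$ minimizes $F$ among codes with $F<\infty$.

\smallskip
{\it 2) Telescoping.}
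Put $\mu=\theta^k(1-a\theta^k)>0$ and
\begin{align}
\delta(x)&\triangleq\mu\theta^{-x}-1+a\theta^x\notag\\
&=(1-\theta^{k-x})(a\theta^x+a\theta^k-1).
\label{factor}
\end{align}
Let $t_l=a^l\theta^{u_l}$. Then $a^l\theta^{s_l}=t_l\theta^{-x_l}$ and, by (\ref{count}), $t_{l+1}=t_l\,a\theta^{x_l}$. Thus
$$\mu a^l\theta^{s_l}=t_l-t_{l+1}+t_l\,\delta(x_l).$$
Here $t_0=\theta$, and $t_l\le a^l\theta^{s_l}\to0$ because $F<\infty$. Summing over $l$ gives
\begin{equation}
\boxed{\ \mu F=\theta+\sum_{l\ge0}a^l\,\theta^{u_l}\,\delta(x_l).\ }
\label{identity}
\end{equation}

\smallskip
{\it 3) Comparing terms.}
By the choice of $k$, both factors in (\ref{factor}) are positive and decreasing for $1\le x\le k-1$, and both are nonpositive for $x\ge k+1$. Also $\delta(k)=0$. So $\delta$ is nonnegative on the positive integers and strictly decreasing on $\{1,\ldots,k\}$. With (\ref{count}), this yields
\begin{equation}
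\theta^{u_l}\delta(x_l)\ge
\begin{cases}
\theta^{2^l}\delta(2^l),&2^l\le k,\\
0,&2^l>k.
\end{cases}
\label{terms}
\end{equation}
By (\ref{golomb}), G$k$ attains equality for every $l$. It thus minimizes each term of (\ref{identity}), and is optimal.
\end{pf}

The constant $\mu$ explains condition (\ref{ineq}). It is the maximum of $\theta^x(1-a\theta^x)$ over positive integers $x$, hence the least constant that makes $\delta$ nonnegative, and $k$ is the first integer attaining this maximum.

The cases of equality can be read off as well. Call a sequence of positive integers with $x_0=1$ and $x_{l+1}\le2x_l$ a {\it profile}. Every code has a profile, which determines $u_l=1+x_0+\cdots+x_{l-1}$ and $s_l=u_l-x_l$. Conversely, each bounded profile belongs to a {\it canonical code}: among the $2x_l$ extensions of the open strings of length $l$, leave the lexicographically last $x_{l+1}$ open, and assign the others, in lexicographic order, to the next symbols. Every symbol gets a codeword, since $s_l\ge l+1-x_l\to\infty$. The following extends to all $a>0$ the characterization that Golin \cite{Goli} gave for $a=1$.

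\begin{corollary}
Let $a$, $\theta$ and G$k$ be as in Theorem~\ref{optgeo}. If $\theta^k+\theta^{k+1}<1/a$, every optimal code has the lengths of G$k$. If $\theta^k+\theta^{k+1}=1/a$, a code is optimal if and only if its lengths are nondecreasing, $x_l=2^l$ whenever $2^l\le k$, and $x_l\in\{k,k+1\}$ whenever $2^l>k$. All of these uncountably many sequences $\{x_l\}$ then occur.
\end{corollary}

\begin{pf}
A code is optimal exactly when $F<\infty$ and equality holds in (\ref{lower}) and in every instance of (\ref{terms}). As $p$ is strictly decreasing, equality in (\ref{lower}) means that the lengths are nondecreasing. Equality in (\ref{terms}) means $x_l=2^l$ if $2^l\le k$, and $\delta(x_l)=0$ otherwise. By (\ref{factor}), the only positive integer zero of $\delta$ is $k$, joined by $k+1$ when $\theta^k+\theta^{k+1}=1/a$. The sequences described are bounded profiles because $k+1\le\min(2^g,2k)$, and they have $F<\infty$ because $a\theta^k<1$.
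\end{pf}

\section{Other Infinite Sources}
\label{other}

Humblet \cite{Humb1} showed for $a=1$ that a source with a light enough tail, such as a Poisson source, has an optimal code ending in a unary code. Baer \cite[Theorem~2]{Baer07} generalized this to all $a$, again through reduced sources. In terms of profiles, his hypothesis says that lowering the last entry greater than $1$ does no harm if it occurs far enough into the tail.

\begin{theorem}[Baer]
\label{tailthm}
Let $a>0$. Suppose that $P$ and an integer $r\ge0$ satisfy
\begin{equation}
p(i)\ge\max\Big(p(j),\ \sum_{h\ge1}a^hp(j+h)\Big)
\label{cond}
\end{equation}
whenever $j>r$ and $i<j$. Then there are an optimal code and an integer $y\ge0$ such that $c(j)=1^{j-y}0$ for all $j>r$.
\end{theorem}

\begin{pf}
After permuting the symbols $0,\ldots,r$, we may assume that $p$ is nonincreasing. Let $T(s)=\sum_{i\ge s}p(i)$. As in (\ref{lower}), $S\ge F\triangleq\sum_la^lT(s_l)$, with equality for canonical codes.

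The cost $\sum_la^lT(l)$ of the unary code is finite. This is clear for $a<1$. For $a>1$, (\ref{cond}) gives $\sum_ia^ip(i)<\infty$, and for $a=1$ it gives $T(j+1)\le p(j-1)$ for $j>r$. Now, in any profile, replace $x_l$ by $1$ for all $l\ge m$. This leaves $s_l$ unchanged for $l<m$ and makes $s_l=u_l-1\ge l$ for $l\ge m$. So $F$ grows by at most $\sum_{l\ge m}a^lT(l)$, which tends to $0$. It therefore suffices to minimize $F$ over profiles that are eventually $1$.

Given such a profile, let $m$ be least with $x_l=1$ for all $l\ge m$. Suppose $u_m\ge r+4$. Then $m\ge1$ and $x_{m-1}\ge2$. Put $j=u_m-3$ and $i=s_{m-1}=u_m-2x_{m-1}$, so that $j>r$ and $i<j$. Lowering $x_{m-1}$ by one gives another profile. In it, $s_{m-1}$ rises from $i$ to $i+1$, and $s_{m-1+h}$ falls from $j+h+1$ to $j+h$ for each $h\ge1$. So $F$ changes by
$$a^{m-1}\Big(-p(i)+\sum_{h\ge1}a^hp(j+h)\Big)\le0.$$
Each such step reduces $\sum_l(x_l-1)$. Repeating it, with $m$ updated, we reach a profile with $u_m=1+x_0+\cdots+x_{m-1}\le r+3$. There are only finitely many of these, so one of them minimizes $F$, and its canonical code is optimal.

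In this code, for $l\ge\max(m,1)$, the only open string of length $l$ is $1^l$. The last codeword of length $l$ is thus $1^{l-1}0$, and it belongs to symbol $s_l-1=l-1+y$, where $y=u_m-m-1\ge0$. This accounts for every symbol $j\ge u_m-2$, hence for every $j>r$.
\end{pf}

\section{Redundancy Penalties}
\label{nonexp}

Baer \cite{Baer07} also treats the maximum pointwise redundancy
$$R^*(N,P)\triangleq\sup_i\,[n(i)+\log_2p(i)],$$
viewing it as a limit of exponential penalties. His result for the geometric distribution follows directly from (\ref{count}).

\begin{theorem}[Baer]
For $0<\theta<1$ and $k=\lceil-1/\log_2\theta\rceil$, the code G$k$ minimizes $R^*(N,P_\theta)$ over all binary prefix codes.
\end{theorem}

\begin{pf}
The choice of $k$ means $2\theta^k\le1<2\theta^{k-1}$. One of the symbols $0,\ldots,s_l$ has length greater than $l$, so
$$2^{R^*}\ge2(1-\theta)\sup_l2^l\theta^{s_l}.$$
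Equality holds for nondecreasing lengths, since then $i\ge s_{n(i)-1}$ for all $i$. Let $m=\lceil\log_2k\rceil$ and $B=2^m\theta^{2^m-k}$. As $2^m-k\le k-1$, we have $B>2^{m-1}$. For G$k$, $s_l=0$ when $l<m$, and $s_l=2^m-k+(l-m)k$ when $l\ge m$. Its supremum is therefore $B$.

For any other code, let $l\ge m$ be the first level with $x_l\ge k$. By (\ref{count}), $s_l\le2^m+(l-m)(k-1)-k$, so $2^l\theta^{s_l}\ge B(2\theta^{k-1})^{l-m}\ge B$. If there is no such level, then $s_l\le2^m+(l-m)(k-1)$ for all $l\ge m$, and the supremum is infinite.
\end{pf}

\end{document}
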